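\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\qc}{\mathbf{c}}
\newcommand{\qD}{\mathbf{D}}
\newcommand{\err}{\operatorname{err}}
\begin{document}

\title{Federated Client Scheduling with Dependent Latencies: Regret Exponents $2/3$ and $4/5$ at Moderate Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In synchronous federated learning, an access point schedules $N$ of $K$ clients per round and waits for the slowest one. Xia \emph{et al.} treated this task as a bandit problem. Under random availability and fairness constraints, they gave a regret bound with leading term $\sqrt{KNT\ln T}$, valuing a set of clients by its worst mean latency. We study the expected duration of the round itself, for latencies that are i.i.d.\ over rounds but arbitrarily dependent across clients. Fix a load $\kappa>1$ and any $\delta>0$, and let $KN\le T\le e^{aN}$, where $a>0$ depends on $\kappa$ and $\delta$. If at most $\kappa N\le K$ clients are available per round, every policy has an instance on which its regret or its normalized fairness shortfall is at least $(KN)^{1/5}T^{4/5-\delta}$. For $\kappa<3$, we give an algorithm that keeps both at $O((KN)^{1/5}T^{4/5})$. The exponent $4/5$ persists without fairness constraints. If instead $K=\lfloor\kappa N\rfloor$ clients are always available, there are no fairness constraints, and $\kappa<2$, then the minimax regret is $K^{1/3}T^{2/3}$ up to a factor $O(T^{\delta})$. Ignoring factors polynomial in $K$, the exponent in this ideal scenario is $2/3$ exactly when $\kappa\le2$, and it tends to $1$ as $\kappa$ grows. Our algorithms are not computationally efficient.
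\end{abstract}

\begin{IEEEkeywords}
Federated learning, client scheduling, multi-armed bandit, stragglers, minimax regret
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) trains a shared model on data that stay with the clients \cite{mcmahan}. In a wireless deployment, an access point (AP) has $N$ channels for $K>N$ clients and must decide in every round whom to schedule. A synchronous round ends when its last client reports. The training time is therefore governed by a maximum of random latencies, whose law the AP has to learn while training is under way.

Xia \emph{et al.} \cite{xia} cast this client scheduling (CS) task as a multi-armed bandit problem in two scenarios. In the ideal scenario every client is always available, and they give a gap-dependent regret bound that is logarithmic in the horizon $T$. In the non-ideal scenario the available set is random, and each client must take part in a prescribed fraction of the rounds. There they combine confidence bounds with virtual queues, following \cite{li,neely}, and give a bound with leading term $\sqrt{KNT\ln T}$. Both analyses replace the expected maximum latency of a set by the maximum of its expected latencies. Only the former measures how long a round takes, and it depends on how the delays of different clients coincide. Shared interference and common workloads make such dependence natural, and the system model of \cite{xia} does not exclude it. We ask what regret is attainable for the actual training time.

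Earlier results bearing on this question fall into three groups. The first obtains $\sqrt T$ regret from extra structure: additive rewards with correlated \cite{degenne} or sleeping \cite{li,huang} arms, or monotone rewards with independent arms \cite{chen}. In particular, \cite{chen} gives $O(\sqrt{KNT\ln T})$ in the ideal scenario when the latencies are independent. The second group shows that nonlinear rewards can force a search through all sets. Simchowitz \emph{et al.} \cite{simchowitz}, the closest work, plant a high-order dependence such as a parity on a hidden set. They prove semi-bandit lower bounds for the best-of-set reward at gaps exponentially small in $N$, and leave matching upper bounds open. For adversarial outcomes, aggregate feedback and fixed $N$, the rate for non-polynomial rewards is $\sqrt{K^NT}$ \cite{han}. Tajdini \emph{et al.} \cite{tajdini} prove a $T^{2/3}$ lower bound for submodular rewards with aggregate feedback, by making informative actions expensive and cheap actions numerous. We borrow this tradeoff and the planted parity. The third group concerns estimation from incomplete samples. Lossy population recovery \cite{moitra,psw} estimates the probability of a binary pattern under independent erasures, and we use its interpolation inequality. Tensor completion under an atomic-norm constraint \cite{ghadermarzy} has an $n^{-1/4}$ error rate from $n$ samples, similar to the rate that arises here from availability.

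In this work, we bound the minimax regret in both scenarios in terms of the \emph{load} $\kappa$, the largest number of available clients per channel. The load is fixed, and the horizon is at most $e^{aN}$ for a small constant $a$. To our knowledge, no matching bounds were known in this regime. Our contributions are as follows, with $\delta>0$ arbitrary.
\begin{itemize}
\item For the non-ideal scenario with $K\ge\kappa N$ and $T\ge KN$, we prove that the regret or the fairness shortfall must reach $(KN)^{1/5}T^{4/5-\delta}$. This holds for every $\kappa>1$, even if the availability law is known. Without fairness constraints, the regret must still reach $K^{1/5}T^{4/5-\delta}$. Hence no policy extends the square-root guarantee of \cite{xia} to the actual training time.
\item For $\kappa<3$, we give a matching $O((KN)^{1/5}T^{4/5})$ upper bound for every feasible fairness vector and unknown availability law. The exponents of $K$, $N$ and $T$ are all matched.
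\item For the ideal scenario with $\kappa<2$ and $T\ge K$, we prove the lower bound $K^{1/3}T^{2/3-\delta}$ and the upper bound $O(K^{1/3}T^{2/3})$.
\item Ignoring factors polynomial in $K$, we show that $\kappa=2$ is the exact threshold for the exponent $2/3$. In both scenarios, the exponent is below $1$ for each $\kappa$ and tends to $1$ as $\kappa\to\infty$.
\end{itemize}

Section \ref{sec:model} sets up the problem. Sections \ref{sec:ideal} and \ref{sec:nonideal} treat the two scenarios. Section \ref{sec:num} tabulates the exponents, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
We use the network model of \cite{xia}, with a set $\calK$ of $K$ clients, $N<K$ channels, and a given number $T$ of rounds.

\subsection{Training Latency}
Client $k$ has latency $\tau_k(t)\in[0,\tau_{\max}]$ and reward $r_k(t)=1-\tau_k(t)/\tau_{\max}$ in round $t$. The latency vectors are i.i.d.\ over rounds, with an arbitrary unknown joint law. After scheduling a set $S(t)$, the AP sees $\tau_k(t)$ for every $k\in S(t)$. The expected reward of a set is
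\begin{equation}
\mu(S)=\Ex\Big[\min_{k\in S}r_k(t)\Big],\qquad \mu(\emptyset)=1.
\end{equation}
The analysis in \cite{xia} uses $\min_{k\in S}\Ex[r_k(t)]$ in its place. To see the difference, take $N$ clients that each time out with probability $1/N$ and otherwise respond at once. The proxy equals $1-1/N$. The true value is $1-1/N$ if the timeouts coincide, but about $1/e$ if they are independent.

\subsection{Availability Constraint}
The available sets $A(t)\subseteq\calK$ are i.i.d.\ and independent of the latencies. The AP sees $A(t)$ and then chooses an \emph{action}, that is, a set $S(t)\subseteq A(t)$ of size $\min\{N,|A(t)|\}$. The system has load $\kappa$ if $|A(t)|\le\kappa N$ always. Throughout, $\kappa>1$ is fixed.

\subsection{Fairness Constraint}
Let $b_k(t)$ be the indicator of $k\in S(t)$. For a given vector $\qc\in[0,1)^K$, the long-term requirement of \cite{xia,li} is
\begin{equation}\label{eq:fair}
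\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Ex[b_k(t)]\ge c_k,\qquad k\in\calK.
\end{equation}
An $A$-only policy draws $S(t)$ from a distribution that depends only on $A(t)$. We call $\qc$ \emph{feasible} if some $A$-only policy has $\Ex[b_k(t)]\ge c_k$ for all $k$. The best expected reward per round among these policies is denoted by $r^*$.

\subsection{Problem Formulation}
Policies may be randomized and may know $T$. The regret and the normalized fairness shortfall of a policy $\pi$ are
\begin{equation}
\Sigma^\pi=Tr^*-\sum_{t=1}^T\Ex[\mu(S(t))],\qquad
V^\pi=\frac1{1+\|\qc\|_1}\sum_{k\in\calK}\Big[c_kT-\sum_{t=1}^T\Ex[b_k(t)]\Big]^+.
\end{equation}
Thus $\tau_{\max}\Sigma^\pi$ is the expected excess training time. Since \eqref{eq:fair} says nothing about a finite horizon, and ignoring it can make the regret negative, we judge a policy by $\max\{\Sigma^\pi,V^\pi\}$.

\textbf{In the ideal scenario}, $K=\lfloor\kappa N\rfloor$, $A(t)=\calK$ and $\qc=\mathbf 0$. \textbf{In the non-ideal scenario}, $K$ may be much larger than $\kappa N$, the availability law is any law of load $\kappa$, and $\qc$ is any feasible vector.

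The \emph{regret exponent} of a scenario at load $\kappa$ is the infimum of all $\alpha$ with the following property: there are $C,a>0$ such that, whenever $T\le e^{aN}$, some policy guarantees $\max\{\Sigma^\pi,V^\pi\}\le CK^CT^\alpha$ on all instances. The lower bounds below need a limit on $T$. Indeed, in the ideal scenario, treating every action as a separate arm gives regret $O(2^{K/2}\sqrt T)$ \cite{audibert}, which beats $T^{2/3}$ once $T$ is a large enough exponential in $N$.

\section{Scheduling in Ideal Scenario}\label{sec:ideal}
We first reduce the estimation of $\mu$ to population recovery. We then give an algorithm, followed by the upper and lower bounds.

\subsection{Problem Reformulation}
Let $U$ be uniform on $[0,1]$ and independent of everything else. Call $X=\{k:r_k<U\}$ the \emph{late set}, and let $P$ be its law. Then $\mu(S)=P(X\cap S=\emptyset)$.

Fix $\lambda\ge2$ with $\lambda>\kappa$, and put
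\begin{equation}
\beta=\frac1{\lambda-1},\qquad a_0=\frac2\kappa\Big(1-\frac\kappa\lambda\Big)^2.
\end{equation}
In a \emph{probe}, the AP marks each available client independently with probability $1/\lambda$. If at most $N$ clients are marked, it schedules an action containing them, draws $U$, and records the set $Y$ of marked late clients. Otherwise it schedules any action and records $Y=\emptyset$. An \emph{exact probe} is the idealization that always records the marked late clients. By Hoeffding's inequality, more than $N$ clients are marked with probability at most $e^{-a_0N}$. Hence, for $T\le e^{a_0N}$,
\begin{equation}\label{eq:overflow}
\Pr\{\text{one of $n$ probes differs from its exact version}\}\le n/T.
\end{equation}

An exact probe of the available set $A$ has a law $\Phi_AP$, where the map $\Phi_A$ is linear. For a signed measure $\nu$ on the subsets of $\calK$, define
\begin{equation}
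\begin{gathered}
F_{\nu,S}(z)=\sum_X\nu(X)z^{|X\cap S|},\\
\err_A(\nu)=\max_{S\subseteq A}|F_{\nu,S}(0)|,\qquad
\|\nu\|_A=\max_{S\subseteq A}\max_{|z|\le1}|F_{\nu,S}(z)|,
\end{gathered}
\end{equation}
where $z$ is complex. These seminorms satisfy $\err_A(\nu)\le\|\nu\|_A\le\|\nu\|_1$. Since $F_{P,S}(0)=\mu(S)$, the quantity $\err_A(\hat P-P)$ is the largest error that an estimate $\hat P$ makes on the reward of a subset of $A$.

\begin{lemma}\label{lem:norm}
Let $|A|\le L$ for a positive integer $L$.
\begin{itemize}
\item[(a)] Every signed measure $\nu$ satisfies $\err_A(\nu)\le\|\nu\|_A^{1-\beta}\|\Phi_A\nu\|_A^{\beta}$.
\item[(b)] The empirical law $\bar P$ of $n$ independent draws from any law $P$ satisfies $\Ex\|\bar P-P\|_A\le10\sqrt{L/n}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:ideal-upper}. Part (a) is the three-lines argument of \cite[Proposition 9]{psw}.
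\end{IEEEproof}

\subsection{Proposed Algorithm}
Algorithm \ref{alg:1}, called CS-P, probes for a while, fits a law to the probes, and then commits to one action.

\begin{algorithm}[htb]\small
\caption{CS-P for the ideal scenario.}\label{alg:1}
\begin{algorithmic}[1]
\STATE Set $\epsilon=(K/T)^{1/(2\lambda-1)}$ and $n=\lceil\epsilon T\rceil$.
\STATE Probe in rounds $1,\ldots,n$, and let $\bar Q$ be the empirical law of the recorded sets.
\STATE Find a probability law $\hat P$ that minimizes $\|\Phi_\calK\hat P-\bar Q\|_\calK$.
\STATE In all later rounds, schedule an action $S$ that maximizes $\hat P(X\cap S=\emptyset)$.
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound on Regret}
\begin{theorem}\label{thm:ideal-upper}
In the ideal scenario with $K\le T\le e^{a_0N}$, CS-P has regret at most $44\,T(K/T)^{1/(2\lambda-1)}$. If $\kappa<2$, the choice $\lambda=2$ gives $\Sigma^\pi\le44K^{1/3}T^{2/3}$.
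\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ideal-upper}.
\end{IEEEproof}

\subsection{Lower Bound on Regret}
\begin{theorem}\label{thm:ideal-lower}
For all $\kappa>1$ and $\delta>0$ there is $a>0$ such that the following hold in the ideal scenario whenever $K\le T\le e^{aN}$.
\begin{itemize}
\item[(a)] For every policy $\pi$ there is a latency law with $\Sigma^\pi\ge K^{1/3}T^{2/3-\delta}$.
\item[(b)] If $\kappa>2$, then for every policy $\pi$ there is a latency law with
\begin{equation}
\Sigma^\pi\ge K^{-2}\,T^{\frac{\gamma}{1+\gamma}-\delta},\qquad
\gamma=\max\Big\{4-\frac4\kappa,\ \log_2(\kappa-1)\Big\}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:ideal-lower}.
\end{IEEEproof}

By part (a), a separate exploration phase is essentially optimal for $\kappa<2$. In the hard instances, there are too many nearly optimal actions to try, and a wrong one reveals nothing about the right one. Information can only be bought with noticeably slower rounds. In part (b), $\gamma>2$ for every $\kappa>2$. Since $\lambda$ can be taken arbitrarily close to $2$ when $\kappa=2$, the regret exponent equals $2/3$ if and only if $\kappa\le2$.

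\section{Scheduling in Non-ideal Scenario}\label{sec:nonideal}
We now add the availability and fairness constraints. The AP no longer looks for a single good action. It needs one for each available set, including sets that it has never seen.

\subsection{Problem Reformulation}
The estimation task is to predict $\mu(S)$ for all subsets $S$ of a fresh available set. The next lemma does this for every availability law.

\begin{lemma}\label{lem:chain}
Let $\lambda\ne3$, and suppose that available sets have at most $L$ members. There is an estimator that maps $n$ exact probes $(A_i,Y_i)$ and a set $A$ to a probability law $\hat P_A$, and that satisfies
\begin{equation}
\Ex\big[\err_A(\hat P_A-P)\big]\le C_\lambda\,(KL/n)^{1/\max\{4,\,2\lambda-2\}}
\end{equation}
for every $P$ and every availability law. Here $A$ is a fresh available set, and $C_\lambda$ depends only on $\lambda$.
\end{lemma}
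\begin{IEEEproof}
See Appendix \ref{app:chain}.
\end{IEEEproof}

The proof approximates $P$ at a sequence of scales. Fine corrections take many bits to describe, but they have small norm, which limits their amplification in Lemma \ref{lem:norm}(a). This is why the rate $n^{-1/4}$ survives up to $\lambda=3$, although population recovery already slows down beyond $\lambda=2$.

\subsection{Proposed Algorithm}
Algorithm \ref{alg:2}, called CS-PQ, feeds this estimator into the virtual queues of \cite{neely,li,xia}. Unlike the rule in \cite{xia}, it scores the latency of a set as a whole.

\begin{algorithm}[htb]\small
\caption{CS-PQ for the non-ideal scenario.}\label{alg:2}
\begin{algorithmic}[1]
\STATE Set $\epsilon=(KN/T)^{1/\max\{5,\,2\lambda-1\}}$, $n=\lceil\epsilon T\rceil$ and $W=N/\epsilon$.
\STATE Probe in rounds $1,\ldots,n$, and apply the estimator of Lemma \ref{lem:chain} with $L=\lfloor\kappa N\rfloor$.
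\STATE Put $\hat\mu_A(S)=\hat P_A(X\cap S=\emptyset)$ and $\qD(n+1)=\mathbf 0$.
\FOR{$t=n+1,n+2,\ldots$}
\STATE Schedule an action $S\subseteq A(t)$ that maximizes $W\hat\mu_{A(t)}(S)+\sum_{k\in S}D_k(t)$.
\STATE Set $D_k(t+1)=[D_k(t)+c_k-b_k(t)]^+$ for all $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Bound on Regret}
\begin{theorem}\label{thm:non-upper}
Let $\lambda\ne3$ and $KN\le T\le e^{a_0N}$. For every latency law, every availability law of load $\kappa$, and every feasible $\qc$, CS-PQ satisfies
\begin{equation}
\max\{\Sigma^\pi,V^\pi\}\le C'_\lambda\,T\,(KN/T)^{1/\max\{5,\,2\lambda-1\}},
\end{equation}
where $C'_\lambda$ depends only on $\lambda$. If $\kappa<3$, the choice $\lambda=(\kappa+3)/2$ gives $O((KN)^{1/5}T^{4/5})$. If the loop is continued indefinitely, then \eqref{eq:fair} holds.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:non-upper}.
\end{IEEEproof}

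\subsection{Lower Bound on Regret}
\begin{theorem}\label{thm:non-lower}
For all $\kappa>1$ and $\delta>0$ there is $a>0$ such that the following hold whenever $K\ge\kappa N$ and $KN\le T\le e^{aN}$.
\begin{itemize}
\item[(a)] There are an availability law of load $\kappa$ and a feasible $\qc$ such that, for every policy $\pi$, some latency law gives
\begin{equation}
\max\{\Sigma^\pi,V^\pi\}\ge(KN)^{1/5}T^{4/5-\delta}.
\end{equation}
\item[(b)] For $\qc=\mathbf 0$, there is an availability law of load $\kappa$ such that, for every policy $\pi$, some latency law gives $\Sigma^\pi\ge K^{1/5}T^{4/5-\delta}$.
\end{itemize}
In both parts, the policy may know the availability law.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:non-lower}.
\end{IEEEproof}

Informally, one joint law can hold about $K/\epsilon^2$ unrelated copies of the hard instance of Theorem \ref{thm:ideal-lower}(a), each with gap about $\epsilon$. The available set decides which copy the AP faces. Solving one copy takes about $N/\epsilon^2$ expensive rounds. The AP must therefore pay about $KN/\epsilon^4$ for information or lose about $\epsilon T$, and these costs balance at $(KN)^{1/5}T^{4/5}$. A similar count of $KN/\epsilon^2$ bits underlies space lower bounds for itemset frequency sketches \cite{liberty}.

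In part (a), each positive $c_k$ equals the availability probability of client $k$, so $\qc$ lies on the boundary of the feasible region. Part (b) shows that the exponent $4/5$ does not depend on this choice.

\section{Numerical Results}\label{sec:num}
Table \ref{tab} evaluates our bounds on the regret exponents; no simulation is involved. The upper bounds let $\lambda$ decrease to $\max\{2,\kappa\}$. The lower bounds for the non-ideal scenario also use the fact that it contains the ideal one. The ratios $K/N=1.5$, $2.5$ and $4$ occur in the experiments of \cite{xia}, although those networks are far too small for our lower bounds to apply.

\begin{table}[htb]
\centering
\caption{Regret exponents. An interval means that the exact value is open.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccccc}
\hline
Load $\kappa$ & $1.5$ & $2$ & $2.5$ & $3$ & $4$ & $33$\\ \hline
Ideal & $\frac23$ & $\frac23$ & $[\frac{12}{17},\frac34]$ & $[\frac8{11},\frac45]$ & $[\frac34,\frac67]$ & $[\frac56,\frac{64}{65}]$\\
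Non-ideal & $\frac45$ & $\frac45$ & $\frac45$ & $\frac45$ & $[\frac45,\frac67]$ & $[\frac56,\frac{64}{65}]$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
We studied CS for the actual round time, with dependent latencies and horizons up to $e^{aN}$. In the ideal scenario, the regret exponent is $2/3$ exactly when the load is at most $2$. With random availability, it is $4/5$ for every load in $(1,3]$, with or without fairness constraints. Square-root regret with polynomial dependence on $K$ thus needs an assumption on how the latencies depend on each other. The exact exponents at higher loads remain open: for large $\kappa$, their distance from $1$ lies between $1/(2\kappa-1)$ and $1/(1+\log_2(\kappa-1))$. We also do not know whether the factor $T^\delta$ can be removed.

\appendices
\section{Proofs of Lemma \ref{lem:norm} and Theorem \ref{thm:ideal-upper}}\label{app:ideal-upper}
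\emph{Lemma \ref{lem:norm}(a).} For $S\subseteq A$, independent marking gives $F_{\Phi_A\nu,S}(z)=F_{\nu,S}(1-1/\lambda+z/\lambda)$. The function $G(w)=F_{\nu,S}(1-2/(w+1))$ is bounded and analytic on the strip $0\le\operatorname{Re}w\le\lambda-1$. On the left edge, $1-2/(w+1)$ lies on the unit circle, so $|G|\le\|\nu\|_A$. On the right edge, it lies on the circle with center $1-1/\lambda$ and radius $1/\lambda$, so $|G|\le\|\Phi_A\nu\|_A$. Hadamard's three-lines theorem gives the claimed bound on $G(1)=F_{\nu,S}(0)$.

\emph{Lemma \ref{lem:norm}(b).} Each $F=F_{\nu,S}$ has degree at most $L$. Bernstein's inequality gives $\max|F'|\le L\max|F|$ on the unit circle. Every point of the circle is within arc length $\pi/(7L)$ of a $(7L)$-th root of unity $\omega$, so $\max|F|\le2\max_\omega|F(\omega)|$. Hence $\|\nu\|_A$ is at most $2\sqrt2$ times the largest $\nu$-integral of the functions $\pm\operatorname{Re}\omega^{|X\cap S|}$ and $\pm\operatorname{Im}\omega^{|X\cap S|}$. There are at most $28L2^L\le e^{5L}$ such functions, all with values in $[-1,1]$. The maximal inequality for sub-Gaussian variables gives $\Ex\|\bar P-P\|_A\le2\sqrt2\sqrt{10L/n}\le10\sqrt{L/n}$.

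\emph{Theorem \ref{thm:ideal-upper}.} Suppose first that the probes are exact. The choice of $\hat P$ and Lemma \ref{lem:norm}(b) give
\[
\Ex\|\Phi_\calK(\hat P-P)\|_\calK\le2\,\Ex\|\bar Q-\Phi_\calK P\|_\calK\le20\sqrt{K/n}\le20\epsilon^{1/\beta}.
\]
Since $\|\hat P-P\|_\calK\le2$, Lemma \ref{lem:norm}(a) and Jensen's inequality give $\Ex[\err_\calK(\hat P-P)]\le20\epsilon$. By \eqref{eq:overflow}, real probes add at most $n/T$ to this expectation. The committed action loses at most $2\err_\calK(\hat P-P)$ per round. As $n\le2\epsilon T$, the regret is at most $n+2T(20\epsilon+n/T)$ by this crude count. On the event in \eqref{eq:overflow} the committed action loses at most $1$ per round, which improves the count to $n+40\epsilon T+n\le44\epsilon T$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ideal-lower}}\label{app:ideal-lower}
In all our lower bounds, each latency is $0$ or $\tau_{\max}$. An instance is then a law of the late set $X$, and the feedback of an action $S$ is $X\cap S$.

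We may assume $\delta<1/2$. Fix an integer $m\ge2^{4/\delta}$, and put
\begin{equation}\label{eq:params}
d=\lceil\log_m(4T)\rceil,\qquad \xi=\frac{\min\{1,\kappa-1\}}4,\qquad v_0=\Big\lfloor\frac{\xi N}{md}\Big\rfloor-1.
\end{equation}
Let $\Theta$ be the family of $d$-subsets of $\{1,\ldots,md\}$. Then $|\Theta|\ge m^d\ge4T$ and $4^d=O(T^{\delta/2})$. Implicit constants here and in Appendix \ref{app:non-lower} depend only on $\kappa$ and $\delta$. Since $N<T\le e^{aN}$, a small $a$ makes $N$ and $T$ as large, and $d/N$ as small, as we wish. In particular, $v_0\ge8$ and $v_0=\Omega(N/\ln T)$.

\subsection{A Testing Lemma}
\begin{lemma}\label{lem:test}
Fix the available set. Consider instances $P_0$ and $P_{\theta,\sigma}$, where $\theta$ is uniform on $\Theta$ and $\sigma$ is an independent random parameter. Give each action a fixed label in $\Theta\cup\{*\}$, and a nonnegative loss that may depend on $(\theta,\sigma)$. Suppose that the following hold for some $g_1\ge g_0>0$ and $n_0>0$.
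\begin{itemize}
\item[(i)] An action whose label is neither $\theta$ nor $*$ has the same feedback law under $P_{\theta,\sigma}$ as under $P_0$, and has loss at least $g_0$.
\item[(ii)] An action with label $*$ has loss at least $g_1$.
\item[(iii)] For each $\theta$ and each adaptive procedure that takes at most $n_0$ actions, the law of its transcript under $P_0$ is within total variation $1/4$ of its law under $P_{\theta,\sigma}$, averaged over $\sigma$.
\end{itemize}
Then every policy that runs for $H\le T$ rounds on $P_{\theta,\sigma}$ has expected total loss at least $\frac12\min\{g_1n_0,g_0H\}$, on average over $(\theta,\sigma)$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E_\theta$ be the event that the policy avoids the label $\theta$ until it has either chosen $\lfloor n_0\rfloor+1$ starred actions or completed $H$ rounds. Under $P_0$, the run does not depend on $\theta$ and uses at most $|\Theta|/4$ labels. So $\mathcal E_\theta$ has probability at least $3/4$ under $P_0$, on average over $\theta$.

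For fixed $\theta$, consider a procedure that simulates the policy until $\mathcal E_\theta$ is decided. It answers the first $\lfloor n_0\rfloor$ starred actions by playing them in the real system. It answers actions with labels outside $\{\theta,*\}$ by its own draws from $P_0$. By (i), the simulation is exact under both $P_0$ and $P_{\theta,\sigma}$. By (iii), $\mathcal E_\theta$ therefore has probability at least $1/2$ under the random instance $P_{\theta,\sigma}$. On $\mathcal E_\theta$, the total loss is at least $g_1n_0$ in the first case and at least $g_0H$ in the second.
\end{IEEEproof}

\subsection{The Basic Family}
The family has integer parameters $1\le v\le v_0$, $\ell\ge0$ and $w\ge1$ with $\ell w\le N/2$, and a strength $0<\eta\le1/8$. A client \emph{carries} a random sign if it is late exactly when that sign is $-1$. The clients are as follows.
\begin{itemize}
\item There are $md$ \emph{lock} signs, each carried by $v+1$ clients.
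\item There are $\ell$ \emph{tag} signs, each carried by $w$ clients. Tags are needed only in Appendix \ref{app:non-lower}.
\item There are $2v$ \emph{payload} clients $(i,\pm)$, $1\le i\le v$. With probability $1/2$, none of them is late. Otherwise two payload clients $k,k'$ are drawn independently and uniformly, and these are the late ones.
\item There are $N_0=N-d(v+1)-\ell w-v$ \emph{fast} clients, which are never late. There may be any number of \emph{slow} clients, which are always late.
\end{itemize}
Since $md(v+1)\le\xi N$, we have $N_0\ge0$, and at most $(1+\xi)N$ clients are not slow.

Under $P_0$, the signs are uniform and independent of each other and of the payload. Let $\sigma$ be uniform on $\{\pm1\}^v$, and write $\sigma(i,\pm)=\pm\sigma_i$. Let $\psi_{\theta,\sigma}$ be $\sigma(k)\sigma(k')$ times the product of the lock signs in $\theta$, with $\psi_{\theta,\sigma}=0$ when no pair is drawn. Let $\phi$ be the product of the tag signs. On the space of signs and payload draws, define
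\begin{equation}\label{eq:density}
P_{\theta,\sigma}=(1+\eta\,\phi\,\psi_{\theta,\sigma})P_0.
\end{equation}
This is a probability law because $\phi\psi_{\theta,\sigma}$ has mean zero under $P_0$.

An action \emph{touches} a sign if it contains one of its carriers. We use one of two settings: a penalty $\varpi=1$ with $w=1$, or a penalty $\varpi=0$ with $w=2v+2$. The value and the loss of an action are
\begin{equation}\label{eq:loss}
\tilde\mu(S)=\mu(S)-\varpi\cdot\#\{\text{tags not touched by }S\},\qquad
\min\Big\{1,\ \max_{S'}\tilde\mu(S')-\tilde\mu(S)\Big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
In either setting, every policy that runs for $H\le T$ rounds on the random instance \eqref{eq:density} has expected total loss at least $2^{-d-\ell-4}\min\{v/(8\eta^2),\ \eta H\}$.
\end{lemma}
\begin{IEEEproof}
We verify Lemma \ref{lem:test} with $g_1=2^{-d-\ell-4}$, $g_0=2\eta g_1$ and $n_0=v/(4\eta^2)$. If an action has no slow client and touches all tags and exactly $d$ lock signs, label it by those lock signs. Label all other actions by $*$.

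Suppose that an action has no slow client, touches $d'$ lock signs, misses $\ell'$ tags, and contains $u\le2v$ payload clients. Counting its members gives $N\le N_0+d'(v+1)+(\ell-\ell')w+u$, that is,
\begin{equation}\label{eq:count}
(d'-d)(v+1)\ge\ell'w+v-u.
\end{equation}
Hence $d'\ge d$. If $d'=d$, then $u\ge v$. If $w=2v+2$, then $d'\ge d+2\ell'$.

Let $S^*$ consist of the fast clients, all carriers of the tags and of the signs in $\theta$, and the $v$ payload clients with $\sigma(k)=-1$. When no member of $S^*$ is late and a pair is drawn, we have $\phi\psi_{\theta,\sigma}=1$. Thus
\[
\tilde\mu(S^*)=2^{-d-\ell}\Big(\frac12+\frac{1+\eta}8\Big)=2^{-d-\ell}\,\frac{5+\eta}8.
\]

\emph{Condition (i).} An action with a label $\theta'\in\Theta\setminus\{\theta\}$ leaves a sign of $\theta$ untouched. Averaging over that sign removes the perturbation in \eqref{eq:density}, so the feedback law is that of $P_0$. As $u\ge v$, the value of the action is at most $2^{-d-\ell}\cdot5/8$. Its loss is at least $g_0$.

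\emph{Condition (ii).} An action has value at most $0$ if it contains a slow client, or if it misses a tag while $\varpi=1$. By \eqref{eq:count}, every other starred action touches at least $d+\ell+1$ signs. Its value is then at most $(1+\eta)2^{-d-\ell-1}\le2^{-d-\ell}\cdot9/16$. In all cases the loss is at least $g_1$.

\emph{Condition (iii).} Reveal all signs and payload draws for $n\le n_0$ rounds, which only helps the procedure. We use a second-moment bound of the kind familiar from planted partitions \cite{mossel}. Let $\sigma'$ be an independent copy of $\sigma$, and let $R=v^{-1}\sum_i\sigma_i\sigma_i'$. Then $\Ex_0[\psi_{\theta,\sigma}\psi_{\theta,\sigma'}]=R^2/2$. The $\chi^2$-divergence of $\Ex_\sigma P_{\theta,\sigma}^{\otimes n}$ from $P_0^{\otimes n}$ therefore satisfies
\[
1+\chi^2=\Ex\big(1+\eta^2R^2/2\big)^n\le\Ex\,e^{vR^2/8}=\Ex\,e^{Z\sqrt vR/2}\le\Ex\,e^{Z^2/8}=\frac2{\sqrt3}<\frac54,
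\]
where $Z$ is an independent standard Gaussian. The total variation is at most $\frac12\sqrt{\chi^2}\le\frac14$.
\end{IEEEproof}

\subsection{Proof of Part (a)}
Take $\ell=0$, $v=v_0$ and $\eta=(v/T)^{1/3}/8$. Add slow clients until there are $K$ clients. The expected total loss is now the regret. By Lemma \ref{lem:basic}, some instance has
\[
\Sigma^\pi\ge2^{-d-7}v^{1/3}T^{2/3}=\Omega\big((K/\ln T)^{1/3}\,T^{2/3-\delta/4}\big).
\]
This exceeds $K^{1/3}T^{2/3-\delta}$ when $a$ is small. \hfill$\blacksquare$

\subsection{Proof of Part (b)}
Here we use a payload so large that no action sees much of it. Let $1\le h\le N-d$ and $0<q\le1/2$. Take $md$ lock clients, $N-d-h$ fast clients, and $K_1=K-N-(m-1)d+h$ payload clients. Put $p=N/K_1$, which is below $1$ for small $a$ because $\kappa>2$. Let $\rho=1/(16K^2)$. Under $P_0$, there are two types of round.
\begin{itemize}
\item A round is \emph{ordinary} with probability $1-\rho$. At most one lock client is late, each with probability $1/(K+d)$. Independently, at most one payload client is late, each with probability $1/(K+h)$.
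\item A round is \emph{special} with probability $\rho$. Clients are late independently, with probability $1/2$ for lock clients and $q$ for payload clients.
\end{itemize}
Let $\sigma$ be a uniform $h$-subset of the payload. Put $\psi=(-1)^{|X\cap(\theta\cup\sigma)|}$ in special rounds and $\psi=0$ in ordinary rounds. Let $P_{\theta,\sigma}=(1+\psi/2)P_0$. Since $\psi$ has mean zero, special rounds still have probability $\rho$. An action with exactly $d$ lock clients and $h$ payload clients is labeled by its lock clients. All other actions are labeled $*$.

\emph{Condition (i).} An action with a label $\theta'\in\Theta\setminus\{\theta\}$ omits a client of $\theta$, so its feedback law is that of $P_0$. All unstarred actions have the same reward under $P_0$. Let $S^*$ consist of $\theta$, $\sigma$ and the fast clients. Under $P_{\theta,\sigma}$, its reward exceeds this common value by $g_0=\rho\,2^{-d-1}(1-q)^h$.

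\emph{Condition (ii).} An action with $u_1$ lock clients and $u_2$ payload clients has $u_1+u_2\ge d+h$. Its expected reward in an ordinary round is
\[
\frac{(K+d-u_1)(K+h-u_2)}{(K+d)(K+h)}.
\]
The factors in the numerator are positive integers with sum at most $2K$. Their product is $K^2$ if $(u_1,u_2)=(d,h)$, and at most $K^2-1$ otherwise. A starred action therefore loses at least $(1-\rho)/(4K^2)-\rho\ge\rho$ against $S^*$. We take $g_1=\rho$.

\emph{Condition (iii).} The likelihood ratio of the feedback of $S$ is $1+f$, where $f=\frac12\Ex_0[\psi\mid X\cap S]$. Averaging over the clients of $\sigma\setminus S$ gives $|f|\le\frac12(1-2q)^{|\sigma\setminus S|}$, with $0^0=1$. We have $\Ex_0f=0$ and $-\ln(1+f)\le-f+f^2$. So the Kullback--Leibler divergence $\mathrm{KL}(P_0\|P_{\theta,\sigma})$ of this feedback is at most $\frac14(1-2q)^{2|\sigma\setminus S|}$.

Give each payload client weight $1$ if it is in $S$, and weight $(1-2q)^2$ otherwise. The mean weight is at most
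\[
\zeta=p+(1-p)(1-2q)^2=1-4(1-p)q(1-q).
\]
By Maclaurin's inequality, the product of the weights over a uniform $h$-subset has mean at most $\zeta^h$. Under $P_0$, the actions are independent of $\sigma$. The chain rule and convexity therefore bound the divergence of an $n$-round transcript by $n\zeta^h/4$. By Pinsker's inequality, (iii) holds with $n_0=\zeta^{-h}/2$.

Lemma \ref{lem:test} now gives an instance with
\begin{equation}\label{eq:partb}
\Sigma^\pi\ge\rho\,2^{-d-2}\min\{\zeta^{-h},\ (1-q)^hT\}.
\end{equation}
It remains to choose $h$ and $q$. All limits below are as $a\to0$, uniformly over the admissible $N$ and $T$.

If $\gamma=4-4/\kappa$, take $h=N-d$ and define $q$ by $(1-q)^h=T^{-1/(1+\gamma)}$. Then $q\le(\ln T)/h\to0$ and $p\to1/\kappa$. From $-\ln\zeta\ge1-\zeta$ and $-\ln(1-q)\le q/(1-q)$, we get
\[
\frac{\ln\zeta}{\ln(1-q)}\ge4(1-p)(1-q)^2\to\gamma.
\]
If $\gamma=\log_2(\kappa-1)$, take $q=1/2$ and $h=\lceil(\log_2T)/(1+\gamma)\rceil$. Then $h/N\to0$ and $\zeta=p\to2^{-\gamma}$.

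In both cases, the minimum in \eqref{eq:partb} is at least $T^{\gamma/(1+\gamma)-o(1)}$. Since $2^d=O(T^{\delta/4})$, part (b) follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
The proof combines Lemma \ref{lem:norm} with three known tools: Maurey's approximation by sampling \cite{pisier}, information bounds on prediction risk \cite{yang}, and chaining of mutual information \cite{asadi}. Put $x=KL/n$. We may assume $x<1$, since the error never exceeds $1$.

Let $Q$ denote the availability law. The estimators form a finite product of simplices, and the risk at each $(P,Q)$ is convex and continuous on this product. By the minimax theorem \cite{sion}, it suffices to bound the Bayes risk for every finitely supported prior on $(P,Q)$.

Draw $(P,Q)$ from such a prior. Given $(P,Q)$, draw the probes $Z_i=(A_i,Y_i)$ and an independent auxiliary sequence $X_1,X_2,\ldots$ of i.i.d.\ sets with law $P$. Let $G_0$ be empty, and let $G_j$ list the first $L4^j$ auxiliary sets for $j\ge1$. Define
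\[
\mathcal H_i=(Z_1,\ldots,Z_{i-1},A_i),\qquad P_{i,j}=\Ex[P\mid\mathcal H_i,G_j],\qquad \Delta_{i,j}=P_{i,j}-P_{i,j-1}.
\]

\emph{The increments have small norm.} For $j\ge1$, let $\bar P_j$ be the empirical law of $G_j$. Lemma \ref{lem:norm}(b), applied conditionally on $(P,Q,A_i)$, gives $\Ex\|P-\bar P_j\|_{A_i}\le10\cdot2^{-j}$. We have $P_{i,j}-\bar P_j=\Ex[P-\bar P_j\mid\mathcal H_i,G_j]$, and $A_i$ is part of $\mathcal H_i$. Jensen's inequality and the triangle inequality thus give
\begin{equation}\label{eq:residual}
\Ex\|P-P_{i,j}\|_{A_i}\le20\cdot2^{-j}.
\end{equation}
This also holds trivially for $j=0$. Since $\Delta_{i,j}=\Ex[P-P_{i,j-1}\mid\mathcal H_i,G_j]$, Jensen's inequality gives
\begin{equation}\label{eq:small}
\Ex\|\Delta_{i,j}\|_{A_i}\le40\cdot2^{-j}.
\end{equation}

\emph{The increments have little effect on the next probe.} By linearity, the conditional law of $Y_i$ given $(\mathcal H_i,G_j)$ is $\Phi_{A_i}P_{i,j}$. Pinsker's inequality and the chain rule for mutual information give
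\[
\sum_{i=1}^n\Ex\|\Phi_{A_i}\Delta_{i,j}\|_1^2\le2\sum_{i=1}^nI(Y_i;G_j\mid\mathcal H_i,G_{j-1})\le2I(Z_1,\ldots,Z_n;G_j\mid G_{j-1})\le2KL4^j.
\]
The last step holds because $G_j$ consists of $KL4^j$ bits. From now on, let $i$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Then
\begin{equation}\label{eq:hidden}
\Ex\|\Phi_{A_i}\Delta_{i,j}\|_{A_i}\le2^j\sqrt{2x}.
\end{equation}

\emph{Summing over scales.} Lemma \ref{lem:norm}(a), H\"older's inequality, \eqref{eq:small} and \eqref{eq:hidden} give
\[
\Ex[\err_{A_i}(\Delta_{i,j})]\le(40\cdot2^{-j})^{1-\beta}(2^j\sqrt{2x})^\beta\le40\cdot2^{(2\beta-1)j}x^{\beta/2}.
\]
Let $j_0=\lceil\frac14\log_2(1/x)\rceil$. Telescoping and \eqref{eq:residual} yield
\[
\Ex[\err_{A_i}(P-P_{i,0})]\le20x^{1/4}+40x^{\beta/2}\sum_{j=1}^{j_0}2^{(2\beta-1)j}.
\]
If $\lambda<3$, then $\beta>1/2$. The geometric sum is of the order of its last term, and the bound is at most $C_\lambda x^{1/4}$. If $\lambda>3$, the sum is bounded, and the bound is at most $C_\lambda x^{\beta/2}$.

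Finally, $P_{i,0}$ is a function of $(Z_1,\ldots,Z_{i-1},A_i)$ alone. Replacing $A_i$ by the fresh set $A$ does not change the joint law of these arguments and $(P,Q)$. Averaging the resulting estimators over $i$ does not increase the risk, by convexity. This proves the required bound on the Bayes risk. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:non-upper}}\label{app:non-upper}
We have $n\le2\epsilon T$ and $KL/n\le\lambda\epsilon^{\max\{4,\,2\lambda-2\}}$. By Lemma \ref{lem:chain} and \eqref{eq:overflow}, for $t>n$,
\begin{equation}\label{eq:esterr}
\Ex\max_{S\subseteq A(t)}|\hat\mu_{A(t)}(S)-\mu(S)|=O(\epsilon),
\end{equation}
where the constant depends only on $\lambda$.

The rest is the drift-plus-penalty argument of \cite{neely}. Let $S^*(t)$, with indicators $b_k^*(t)$, be the action of an optimal $A$-only policy. It is independent of $\qD(t)$, so $\Ex\sum_kD_k(t)(c_k-b_k^*(t))\le0$. Feasibility gives $\|\qc\|_1\le N$, and hence $\sum_k(c_k-b_k(t))^2\le2N$. Write $\Gamma(t)=\hat\mu_{A(t)}(S^*(t))-\hat\mu_{A(t)}(S(t))\in[-1,1]$. The queue update and the selection rule give
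\[
\tfrac12\Ex\big[\|\qD(t+1)\|_2^2-\|\qD(t)\|_2^2\big]\le N+\Ex\sum_kD_k(t)(c_k-b_k(t))\le N-W\,\Ex[\Gamma(t)].
\]
Summing from round $n+1$, we obtain
\begin{equation}\label{eq:drift}
\sum_{t=n+1}^T\Ex[\Gamma(t)]\le\frac{NT}W=\epsilon T,\qquad
\Ex\|\qD(t+1)\|_2^2\le2(N+W)t\le\frac{4Nt}\epsilon\quad(t\ge n).
\end{equation}
The probes cost at most $n$. So \eqref{eq:esterr} and the first bound in \eqref{eq:drift} give $\Sigma^\pi=O(\epsilon T)$.

The queue update also gives $c_kt-\sum_{t'\le t}b_k(t')\le c_kn+D_k(t+1)$ for $t\ge n$. By the Cauchy--Schwarz inequality, \eqref{eq:drift} and $KN/T\le\epsilon^5$,
\[
(1+\|\qc\|_1)V^\pi\le n\|\qc\|_1+\sqrt{4KNT/\epsilon}\le2\epsilon T\|\qc\|_1+2\epsilon^2T.
\]
Thus $V^\pi\le2\epsilon T$. If the loop continues indefinitely, then $\Ex[D_k(t+1)]=O(\sqrt t)$ as $t\to\infty$, which proves \eqref{eq:fair}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:non-lower}}\label{app:non-lower}
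We embed many copies of the basic family of Appendix \ref{app:ideal-lower} in one latency law. Keep the parameters in \eqref{eq:params}. Use $(v,w,\varpi)=(v_0,1,1)$ for part (a), and $(v,w,\varpi)=(8,18,0)$ for part (b). Put
\[
J=\Big\lfloor\frac{K-N}{2w}\Big\rfloor,\qquad \epsilon=\Big(\frac{Jv}T\Big)^{1/5},\qquad \Lambda=2\ln\big(2TJ4^{md}(1+4v^2)\big),\qquad \eta=\frac\epsilon{\sqrt\Lambda}.
\]
For small $a$, we have $J=\Omega(K)$, $\epsilon\le1$ and $64\le\Lambda=O(\ln T)$, so $\eta\le1/8$. Let $\ell$ be the integer with $m^{\ell-1}\le\epsilon^{-2}<m^\ell$. Then $1\le\ell\le d$.

\emph{Availability.} The lock carriers, payload clients and fast clients of the basic family are always available. There are no slow clients. In place of $\ell$ fixed tags, we use a pool of signs
\[
y_j\quad(1\le j\le J),\qquad z_{i,j}\quad(1\le i\le\ell-1,\ 1\le j\le m),
\]
each carried by $w$ clients. A \emph{context} is a tuple $e=(e_0,e_1,\ldots,e_{\ell-1})$ with $1\le e_0\le J$ and $1\le e_i\le m$ for $i\ge1$. There are $M=Jm^{\ell-1}$ contexts. In each round a uniform context $e$ is drawn. Its tags are $y_{e_0},z_{1,e_1},\ldots,z_{\ell-1,e_{\ell-1}}$, and their carriers are the only available members of the pool.

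Each available set has the composition of the basic family, so its size is at most $(1+\xi)N\le\kappa N$. For small $a$, the number of clients used is at most
\[
(1+\xi)N+mdw+Jw\le N+2\xi N+(K-N)/2\le K.
\]
The remaining clients are never available.

\emph{Latencies.} For each context $e$, independently draw a copy $(\theta_e,\sigma_e)$ of $(\theta,\sigma)$ and a uniform sign $s_e$. Denote all these parameters by $\omega$. Let $x$ be the state of the lock signs and the payload draw, which takes $2^{md}(1+4v^2)$ values. Define
\[
f_j(x,z)=\eta\sum_{e:\,e_0=j}s_e\,\psi_{\theta_e,\sigma_e}(x)\prod_{i=1}^{\ell-1}z_{i,e_i}.
\]
Call $\omega$ \emph{valid} if $|f_j(x,z)|\le1$ for all $j$, $x$ and $z$. For fixed $(j,x,z)$, Hoeffding's inequality over the signs $s_e$ bounds the probability of a violation by $2\exp(-1/(2\eta^2m^{\ell-1}))\le2e^{-\Lambda/2}$. By a union bound, $\omega$ is invalid with probability at most $1/T$.

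A valid $\omega$ defines a latency law, independent of availability, as follows. Draw $x$ as under $P_0$, and draw $z$ uniformly and independently. Given $(x,z)$, draw the signs $y_j$ independently with means $f_j(x,z)$. Then $(x,z,y_j)$ has density $1+y_jf_j(x,z)$ with respect to the law in which $y_j$ is an independent uniform sign.

Fix a context $e$, and average this density, with $j=e_0$, over the signs $z_{i,j'}$ that are not tags of $e$. Every term $e'\ne e$ contains such a sign and vanishes. The available clients therefore have the law
\begin{equation}\label{eq:context}
(1+s_e\,\eta\,\phi\,\psi_{\theta_e,\sigma_e})P_0,
\end{equation}
where $\phi$ is the product of the tags of $e$. This law depends only on the parameters of $e$. For $s_e=1$, it is exactly \eqref{eq:density}.

\emph{Total loss.} Formula \eqref{eq:context} defines a probability law even when $\omega$ is invalid. We may thus run the policy for every $\omega$, drawing each round from \eqref{eq:context} and charging the loss \eqref{eq:loss} of the current context.

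Let $H_e$ be the number of rounds with context $e$. Condition on the sequence of contexts, on the parameters of all other contexts, and on $s_e=1$. The other rounds can then be simulated without knowing $(\theta_e,\sigma_e)$. So the policy acts on the rounds of $e$ as a randomized policy for the basic family, and Lemma \ref{lem:basic} applies with horizon $H_e$.

The variable $H_e$ is binomial with mean $T/M\ge T\epsilon^2/J=v\epsilon^{-3}\ge8$. By Chebyshev's inequality, $H_e\ge T/(2M)$ with probability at least $1/2$. Independently, $s_e=1$ with probability $1/2$. Summing over the contexts, the expected total loss is at least
\[
2^{-d-\ell-6}\min\Big\{\frac{Mv}{8\eta^2},\ \frac{\eta T}2\Big\}\ge2^{-2d-6}\,\epsilon T\min\Big\{\frac\Lambda{8m},\ \frac1{2\sqrt\Lambda}\Big\}.
\]
Here we used $M\ge J/(m\epsilon^2)$ and $Jv=\epsilon^5T$. Each loss is at most $1$, so invalid parameters contribute at most $1$ to the expectation. Hence some valid $\omega$ has expected total loss
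\begin{equation}\label{eq:total}
\mathcal L=\Omega\big((Jv)^{1/5}\,T^{4/5-\delta/2}/\sqrt{\ln T}\big).
\end{equation}

\emph{Part (b).} Here $\qc=\mathbf 0$ and $\tilde\mu=\mu$, so $\Sigma^\pi\ge\mathcal L$. Since $Jv=\Omega(K)$, the claim follows for small $a$.

\emph{Part (a).} Set $c_k=\Pr\{k\in A(t)\}$ for the clients of the pool, and $c_k=0$ for the others. Each positive entry is $1/J$ or $1/m$, and $\|\qc\|_1=\ell$. An action that misses a tag has $\tilde\mu\le0$, while an action that touches all tags has $\tilde\mu=\mu\ge0$. So in every context, some maximizer of $\tilde\mu$ contains all available clients of the pool. Playing these maximizers meets every $c_k$. Hence $\qc$ is feasible, and $r^*$ is at least the average of $\max_S\tilde\mu(S)$ over the contexts.

The expected total number of tags that $\pi$ misses is the sum over the pool of $c_kT-\sum_t\Ex[b_k(t)]$. This is at most $(1+\ell)V^\pi$. Therefore
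\[
\mathcal L\le\Sigma^\pi+(1+\ell)V^\pi\le(\ell+2)\max\{\Sigma^\pi,V^\pi\}.
\]
Since $\ell=O(\ln T)$ and $Jv=\Omega(KN/\ln T)$, the claim follows from \eqref{eq:total} for small $a$. \hfill$\blacksquare$

\end{document}
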